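# The Reach of Loop Equations for Multi-Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kulanthaivelu recently obtained algebraic planar resolvents for several multi-matrix models by eliminating loop equations level by level. We study the limits of this method for formal matrix integrals. We isolate a linear condition, *finite type*, which these models satisfy for nondegenerate couplings. It makes every amplitude algebraic in the boundary fugacities, in every genus and for all polynomial boundary conditions. In the three-parameter quartic two-matrix family it holds on exactly six rays, the degenerate points of the cubic Sklyanin algebra. When the associated curve is smooth and its translation has infinite order, the loop equations close at no level. We then show that solvability is strictly weaker than closure. A known quartic model with a semicircular resolvent never closes, and its genus-one resolvent, which we compute, satisfies no algebraic differential equation. Finally, for every $h\ge1$ we construct two convex quartic models of finite type whose resolvent correlators agree below genus $h$ and differ in genus $h$.

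## 1 Overview

Multi-matrix models generate surfaces decorated with lattice spins, and their $1/N$ expansion sorts these surfaces by genus. We consider formal integrals over Hermitian matrices,
$$Z=\int \prod_i \mathrm dX_i\; e^{-N\operatorname{Tr}V(\mathbf X)},\tag{1.1}$$
with polynomial $V$. As in [1], a model is *solvable* for a given matrix if the planar resolvent of that matrix is algebraic.

Extending [2], Kulanthaivelu [1] found spectral curves by eliminating auxiliary functions from finitely many loop equations. The examples were the generic cubic two-matrix model, a cubic three-matrix model, the 3-state Potts model with equal or unequal couplings, and four members of the family
$$V=\tfrac12(A^2+B^2)+\tfrac\alpha4(A^4+B^4)+\tfrac\beta2ABAB+\gamma A^2B^2.\tag{1.2}$$
That article asks what governs solvability, and whether the method extends beyond the planar limit, perhaps as a topological recursion. We prove one extension and three limitations.

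1. For nondegenerate couplings, all the models of [1] are algebraic in every genus, with any number of polynomial boundaries. This follows from a condition which we call finite type.
2. In (1.2), finite type holds only on the four rays of [1] and the rays $(g,0,0)$ and $(0,g,0)$. Under an explicit non-torsion condition, the loop equations leave the resolvent completely free.
3. Solvability implies neither closure nor algebraicity in genus one. Both implications fail within (1.2).
4. Even for finite type, no fixed number of genera determines the next.

Higher-genus amplitudes are known from topological recursion for the one-matrix, two-matrix, chain and $O(n)$ models [3, 4]. Our argument needs no eigenvalue representation. Its planar step is a proper algebraic system of the kind used for free semicircular variables in [5], and its induction follows the usual order of the Schwinger–Dyson hierarchy [6]. Solvability has been related to the number of independent moments in [7], and to the classical equations of motion in [8]. Section 5 adapts the Poincaré–Birkhoff–Witt method [9] to loop equations.

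The model of Section 6 is due to Jafferis, Kolchmeyer, Mukhametzhanov and Sonner [10], who arranged its planar resolvent to be semicircular. Okuyama and Suyama [11] found its elliptic cylinder amplitude. Our contributions there are the failure of closure and the genus-one result.

Section 2 fixes the formalism. Section 3 solves models of finite type, and Section 4 checks the models of [1]. Sections 5–7 prove the three limitations. Some identities are verified in Appendix A.

## 2 Preliminaries

The coefficients of $V$ lie in $\mathbb C[[g]]$, and at $g=0$ the potential is a nondegenerate quadratic form. Averages are defined by the Wick expansion. Let $K$ be an algebraic closure of $\mathbb C((g))$, and put $\mathcal A=K\langle\mathbf X\rangle$. We write
$$\langle \operatorname{Tr}T_1\cdots\operatorname{Tr}T_n\rangle_c=\sum_{h\ge0}N^{2-2h-n}\,\omega_h(T_1,\dots,T_n),\qquad p(w)=\omega_0(w).$$

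A boundary operator $P_j\in\mathcal A$ has resolvent $R_j=(z_j-P_j)^{-1}$, expanded in $1/z_j$. An *amplitude* is any $\omega_h(T_1,\dots,T_n)$ whose arguments are words in the $X_i$ and $R_j$. "Algebraic" always refers to the dependence on the $z_j$, over $K$. As in [1], correlators without resolvents are treated as coefficients.

The symbol $\sum_{\partial_iw}$ denotes the sum over factorisations $w=w'X_iw''$, extended linearly. A resolvent factorises into $RP'$ and $P''R$, summed over $\partial_iP$. The cyclic derivative is $D_iw=\sum_{\partial_iw}w''w'$. For a list $\mathbf T$ of further traces, integration by parts gives
$$\begin{aligned}\omega_h(D_iV\,w,\mathbf T)={}&\sum_{\partial_iw}\Big[\omega_{h-1}(w',w'',\mathbf T)+\sum_{\substack{h_1+h_2=h\\ \mathbf T_1\sqcup \mathbf T_2=\mathbf T}}\omega_{h_1}(w',\mathbf T_1)\,\omega_{h_2}(w'',\mathbf T_2)\Big]\\&+\sum_{T\in\mathbf T}\omega_h(w\,D_iT,\mathbf T\setminus T).\end{aligned}\tag{2.1}$$

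Define bilinear operations on $\mathcal A$ by
$$\Gamma_i(a,b)=\sum_{\partial_ib}p(b')\,ab''+\sum_{\partial_ia}p(a'')\,a'b,\qquad \rho_i(a,b)=a\,D_iV\,b-\Gamma_i(a,b).\tag{2.2}$$
The planar correlator equations read $p(\rho_i(a,b))=0$. For one resolvent put $\phi(w)=p(wR)$, so that $W(z)=\phi(1)$. Taking $w=bRa$ in (2.1), and using the definition of $R$, we get
$$\phi(\rho_i(a,b))=\sum_{\partial_iP}\phi(P'b)\,\phi(aP''),\qquad \phi(Pw)=\phi(wP)=z\phi(w)-p(w).\tag{2.3}$$
For $P=X_0$ these are the equations of [1], where $\phi(w)$ is written $W_w(z)$.

The *level* of an equation is the greatest length of a word on which it evaluates $\phi$. Give all correlators their true values and regard the $\phi(w)$ as unknowns, with the symmetry identifications of [1] where these apply. The equations *close at level $n$* if, in the solution set of the equations of level at most $n$, the coordinate $\phi(1)$ is constant on every irreducible component through the physical solution. A successful elimination in the sense of [1] implies closure in this sense.

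**Definition.** A homogeneous $m\in\mathcal A$ of degree $\ell$ is *reducible* if, up to terms of lower degree, it is a linear combination of elements $\rho_i(a,b)$ with $a,b$ words of length at most $\ell$. The model has *finite type* if all words of some length $\ell\geq1$ are reducible.

For given $\ell$ this is a finite problem in linear algebra. It involves no boundary operator and is invariant under linear changes of basis. For words $v,u$ we have
$$\rho_i(va,bu)=v\rho_i(a,b)u-\sum_{\partial_iu}p(bu')\,vau''-\sum_{\partial_iv}p(v''a)\,v'bu.\tag{2.4}$$
If $|a|,|b|\le\ell$, the two sums have degree less than $|v|+\ell+|u|$. Hence the reducible elements span a homogeneous two-sided ideal $I$, and finite type means that $\mathcal A/I$ is finite-dimensional.

## 3 General solution in every genus

**Theorem 1.** *In a model of finite type, the loop equations close for every boundary operator. Given $P_1,\dots,P_m$, there is a finite list of planar functions $p(wR_j)$, each algebraic in $z_j$, such that every amplitude of every genus is a rational function over $K$ of these functions and the $z_j$.*

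*Proof.* Suppose all words of length $\ell$ are reducible, and let $d\ge1$ bound the degrees of the $P_j$. Call a word *short* if its length is less than $\ell+2d$. Any other word is $w=vw_0u$ with $|w_0|=\ell$ and $|v|,|u|\ge d$. By (2.4),
$$w=\sum_k c_k\,\rho_{i_k}(a_k,b_k)+\text{lower degree},\qquad |a_k|,|b_k|\le |w|-d.\tag{3.1}$$

*The disc.* Apply (2.3) to (3.1). The words in $P'b_k$ and $a_kP''$ are shorter than $w$. By induction, every $\phi(w)$ is a polynomial over $K$ in the vector $\Phi$ of values on short words. The identities $z\phi(w)=p(w)+\phi(wP)$ for short $w$ then form a square polynomial system
$$z\Phi=\mathcal F(\Phi).$$
Its Jacobian $z-\mathcal F'(\Phi)$ is invertible at the physical solution, because $\Phi$ is a power series in $1/z$. That solution is therefore isolated, and hence algebraic over $K(z)$. Only finitely many loop equations were used, so they close.

*Other amplitudes.* Put $\phi_j(w)=p(wR_j)$. Let $\mathbb K$ be the field generated over $K$ by the $z_j$ and the values of the $\phi_j$ on short words. Give an amplitude the complexity $(\chi,r)$, where $\chi=2h+n$ and $r$ is the total number of resolvents. We show by lexicographic induction that it lies in $\mathbb K$. The cases $r=0$ and $(\chi,r)=(1,1)$ are already known.

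In any other case, choose a trace containing a resolvent. Write it cyclically as a word in the $X_i$ followed by a string $Y$ which begins with a resolvent $R_j$ and ends with a resolvent $R_k$. The string may be a single resolvent. Put
$$\psi(w)=\omega_h(wY,\mathbf T),$$
and apply (2.1) to $bYa$.

The genus-lowering and trace-joining terms have smaller $\chi$. In a product term the two values of $\chi$ sum to $\chi+1$. Thus a factor can retain the complexity $(\chi,r)$ only if the other factor is a disc and it keeps as many resolvents as before. This requires the cut to lie in $a$, in $b$, or in the first or last resolvent of $Y$. The cuts in $a$ and $b$ are collected in $\rho_i$, so
$$\psi(\rho_i(a,b))\equiv\sum_{\partial_iP_j}\phi_j(P_j'b)\,\psi(aP_j'')+\sum_{\partial_iP_k}\psi(P_k'b)\,\phi_k(aP_k'')\pmod{\mathbb K}.\tag{3.2}$$
Also $z_j\psi(w)-\psi(wP_j)$ lies in $\mathbb K$, since it has one resolvent fewer.

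Let $\Psi$ be the vector of values of $\psi$ on short words. Reducing $\psi(wP_j)$ by (3.1) and (3.2), we find that $(z_j-M)\Psi$ has entries in $\mathbb K$. The entries of $M$ are polynomials in the values of $\phi_j$ and $\phi_k$. They lie in $\mathbb K$ and are power series in the inverse fugacities. Hence $z_j-M$ is invertible over $\mathbb K$. It follows that $\Psi$, and then every $\psi(w)$, has values in $\mathbb K$. ∎

## 4 Models of finite type

Two observations supply most of the reducible elements that we need.

**(i)** We have $D_iV=\rho_i(1,1)$. The products $X_jD_iV$ and $D_iV\,X_j$ differ from $\rho_i(X_j,1)$ and $\rho_i(1,X_j)$ by constants. So the top-degree part of any nonconstant linear combination of these polynomials is reducible.

**(ii)** Suppose that a set $\mathcal S$ of letters is not coupled to the others. Then $\sum_{i\in\mathcal S}[X_i,D_iV]=0$. For letters $x,y$, (2.2) gives
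$$\sum_{i\in\mathcal S}\big(\rho_i(xX_i,y)-\rho_i(x,X_iy)\big)=(1_{x\in\mathcal S}-1_{y\in\mathcal S})\,xy+\text{lower degree}.$$
So $xy$ is reducible whenever exactly one of its letters is in $\mathcal S$.

**Proposition 2.** *The models of Table 1 have finite type. We assume that the cubic form in the first row has distinct roots, and that the three cubic couplings of the Potts model are nonzero.*

| Model | Potential in an adapted basis | Reducible elements | $\ell$ |
|---|---|---|---|
| Cubic two-matrix | quadratic $+\,x^3+y^3$ | $x^2,\ y^2,\ [x,y]$ | 3 |
| $(g,0,0)$, $(g,g,g)$ | $\frac12(x^2+y^2)+c(x^4+y^4)$ | $x^3,\ y^3,\ xy,\ yx$ | 3 |
| $(0,g,0)$, $(g,g,-g)$ | $\frac12(x^2+y^2)+c\,xyxy$ | $xyx,\ yxy,\ x^2-y^2$ | 5 |
| $(-g,g,g)$ | $xy-\frac g2(x^4+y^4)$ | $x^3,\ y^3,\ [x,y]$ | 5 |
| $(g,-g,g)$ | $xy+g\,xyxy$ | $xyx,\ yxy,\ x^2,\ y^2$ | 3 |
| Cubic three-matrix | $\frac12x_0^2+x_1x_2+\frac g{\sqrt3}\sum x_k^3$ | $x_k^2,\ x_0x_k,\ x_kx_0,\ [x_1,x_2]$ | 3 |
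| General 3-state Potts | $\sum(a_iX_i^2+b_iX_i^3)-\frac12S^2$ | $X_i^2,\ [X_i,S]$ | 5 |

*Table 1. Triples denote $(\alpha,\beta,\gamma)$ in (1.2), $c$ is a nonzero multiple of $g$, and $S=X_0+X_1+X_2$. Every word of length $\ell$ is reducible.*

*Proof.* A binary cubic with distinct roots is a sum of two cubes, which gives the first basis. The substitution $x,y=(A\pm B)/\sqrt2$ sends $(\alpha,\beta,\gamma)$ to
$$\big(\tfrac{\alpha+\beta}2+\gamma,\ \tfrac{\alpha+\beta}2-\gamma,\ \tfrac{\alpha-\beta}2\big).$$
This gives the second and third rows. The fourth and fifth use $x,y=(A\pm iB)/\sqrt2$; two of these reductions appear in [1, Appendix C]. The sixth uses $x_k=3^{-1/2}\sum_je^{2\pi ijk/3}A_j$.

The listed elements follow from (i) and (ii). In particular, $xD_xV-D_yV\,y=x^2-y^2$ in the third row. The exception is the fifth row, where $xD_xV=D_yV\,y$ and so
$$\rho_x(x^2,x)-\rho_y(x,yx)=-x^2-p(x)x.$$
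The same holds with $x$ and $y$ exchanged.

The value of $\ell$ needs an argument in two rows. In the third, $s=x^2=y^2$ is central in $\mathcal A/I$, so every word is a power of $s$ times an alternating word. Alternating words of length three vanish, as do $s^2x=y(yxy)y$ and $s^2y$.

For the Potts model, $S$ is central in $\mathcal A/I$ and
$$X_0X_1+X_1X_0=(S-X_2)^2=S^2-2SX_2.$$
The left side commutes with $X_0$, so $S[X_0,X_2]=0$. By symmetry $S$ annihilates every commutator. It therefore annihilates every word of length four, since such a word repeats a letter. Modulo $S$ the algebra is a quotient of the exterior algebra on two generators. Hence every word of length five is $S$ times an element of degree four, and vanishes. ∎

Theorem 1 thus applies to every model of [1]. For example, in the Potts model with unequal couplings, the cylinder amplitude between any two of the fixed, mixed and free boundaries is algebraic in every genus.

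## 5 Quartic two-matrix models

Consider (1.2) with $(\alpha,\beta,\gamma)\ne0$. The cubic parts of $D_AV$ and $D_BV$ are
$$f_A=\alpha A^3+\beta BAB+\gamma(AB^2+B^2A),\qquad f_B=\alpha B^3+\beta ABA+\gamma(BA^2+A^2B).$$
The quotient $J=\mathcal A/(f_A,f_B)$ is the cubic Sklyanin algebra. We use the following results of Artin–Schelter and Artin–Tate–Van den Bergh [12, 13]; see also [14, §§2.5–2.6].

**(F1)** Call $(\alpha:\beta:\gamma)$ *degenerate* if it is one of
$$(1:\pm1:\pm1),\qquad(1:0:0),\qquad(0:1:0).$$
Otherwise $J$ is a domain with Hilbert series $(1-t)^{-2}(1-t^2)^{-1}$, and the right module $K$ has the minimal resolution
$$0\to J(-4)\to J(-3)^2\to J(-1)^2\to J\to K\to0.$$

**(F2)** Suppose that $\alpha\beta\gamma(\alpha^2-\beta^2)\ne0$ and $2\gamma\ne\pm\alpha\pm\beta$. Then the curve $\mathcal E\subset\mathbb P^1\times\mathbb P^1$ given by
$$\alpha\gamma(1+u^2v^2)+(\alpha^2-\beta^2)uv-\beta\gamma(u^2+v^2)=0$$
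is smooth of genus one. The map $\sigma(u,v)=(v,u')$, where $u'$ is the other root for the given $v$, is a translation. There is a central $\Theta\in J_4$ such that
$$(J/\Theta J)_k=H^0\big(\mathcal E,\ \mathcal L\otimes\sigma^*\mathcal L\otimes\dots\otimes(\sigma^{k-1})^*\mathcal L\big).$$
The product of $e$, of degree $k$, with $e'$ is $e\otimes(\sigma^k)^*e'$. Here $\mathcal L$ is the pullback of $\mathcal O(1)$ from the first factor, and $A/B=u$.

**Theorem 3.** *(a) The model (1.2), with $(\alpha,\beta,\gamma)\ne0$, has finite type if and only if $(\alpha:\beta:\gamma)$ is degenerate.*

*(b) Suppose that either*

1. *$\alpha=0$, $\gamma\neq0$ and $\beta/\gamma=-q-q^{-1}$, where $q$ is not a root of unity; or*
2. *the inequalities in (F2) hold and $\sigma$ has infinite order.*

*Then the loop equations for the resolvent of $A$ have a family of solutions $\phi_s$, valid at all levels and polynomial in $s$, such that $\phi_0$ is physical and $\phi_s(1)=W(z)+s$. The family respects reversal and $B\mapsto-B$. In particular, the equations close at no level.*

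For rational ratios $\alpha:\beta:\gamma$, condition 2 is a finite check. By Mazur's theorem [15], a rational translation of finite order has order at most 12.

### 5.1 Dependencies among the equations

The following identities are proved in Appendix A:
$$\rho_i(a,\rho_j(w,b))=\rho_j(\rho_i(a,w),b),\tag{5.1}$$
$$\sum_i\big(\rho_i(aX_i,b)-\rho_i(a,X_ib)\big)=p(b)\,a-p(a)\,b.\tag{5.2}$$

Introduce symbols $[a,i,b]$, bilinear in $a$ and $b$. A *syzygy* is a homogeneous combination of symbols which vanishes under $[a,i,b]\mapsto af_ib$.

**Lemma 4.** *For nondegenerate couplings, the syzygies are spanned by*
$$[a,i,wf_jb]-[af_iw,j,b]\qquad\text{and}\qquad\sum_i\big([aX_i,i,b]-[a,i,X_ib]\big).\tag{5.3}$$

*Proof.* Write a syzygy as $\sum_i[1,i,b_i]+\sum_jX_j\Sigma_j$, and put $f_i=\sum_jX_jf_{ji}$. Comparing first letters gives $\sum_if_{ji}b_i=0$ in $J$.

By (F1), the solutions of these two equations are the right multiples of one vector with linear entries. Since $\sum f_iX_i=\sum X_if_i$, that vector is $(X_i)$. Thus $b_i\equiv X_ic$ modulo $(f_A,f_B)$, for some $c$.

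Adding elements (5.3) with $a=1$ now removes every term whose left word is empty. What remains is $\sum_jX_j\Sigma'_j$, and each $\Sigma'_j$ is a syzygy of lower degree. Induction completes the proof. ∎

### 5.2 The six rays

*Proof of Theorem 3(a).* The six degenerate points appear in Table 1. For any other point we show that $I\subseteq(f_A,f_B)$. This suffices, because $J$ is infinite-dimensional.

Let $m$ be reducible of degree $\ell$. Among its expressions with $|a|,|b|\le\ell$, choose one minimising $n=\max(|a|+|b|+3)$. Suppose that $n>\ell$. Then the terms attaining $n$ form a syzygy.

In this degree the restriction $|a|,|b|\le\ell$ is equivalent to $|a|,|b|\ge k$, where $k=\max(0,n-3-\ell)$. Group the terms by their first $k$ and last $k$ letters, and apply Lemma 4 to each middle part. This writes the syzygy as a combination of elements (5.3), all of whose terms obey the same restriction.

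Replace the symbols by the corresponding $\rho_i$. By (5.1), an element of the first kind becomes a combination of terms with shorter arguments. By (5.2), an element of the second kind becomes a polynomial of degree less than $\ell$. This lowers $n$, a contradiction. Hence $n\le\ell$, and comparing terms of degree $\ell$ gives $m\in(f_A,f_B)$. ∎

### 5.3 Failure of closure

*Proof of Theorem 3(b).* We first assume the following property, and then verify it in both cases.

**(H)** If $e\in J$ is homogeneous, even in $B$, and $eA\in AJ$, then $e$ is congruent modulo $AJ$ to a reversal-invariant element commuting with $A$.

Let $\phi$ be a linear functional with values in $K((1/z))[s]$. Put $\delta_A=1$ and $\delta_B=0$. The loop equations are the vanishing of
$$\begin{gathered}L_i(a,b)=\phi(\rho_i(a,b))-\delta_i\phi(a)\phi(b),\\ \lambda(w)=\phi(Aw)-z\phi(w)+p(w),\qquad \mu(w)=\phi(wA)-z\phi(w)+p(w).\end{gathered}$$
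Equations (5.1), (5.2) and (2.4), together with $p(\rho_i(a,b))=0$, give for arbitrary $\phi$
$$L_i(a,\rho_j(w,b))-L_j(\rho_i(a,w),b)=\delta_jL_i(a,w)\phi(b)-\delta_i\phi(a)L_j(w,b),\tag{5.4}$$
$$\sum_i\big(L_i(aX_i,b)-L_i(a,X_ib)\big)=\phi(a)\lambda(b)-\mu(a)\phi(b),\tag{5.5}$$
$$\lambda(\rho_i(a,b))=L_i(Aa,b)-zL_i(a,b)+\delta_i\lambda(a)\phi(b).\tag{5.6}$$
There is a mirror image of (5.6) for $\mu$. Directly from the definitions we also have
$$\lambda(wA)-z\lambda(w)=\mu(Aw)-z\mu(w).\tag{5.7}$$

Start with $\phi(1)=W+s$. Suppose that $\phi$ is defined and symmetric on words of length less than $n$, solves all equations of level less than $n$, and is physical at $s=0$. The equations of level $n$ are affine-linear in the new values. Their linear part has coefficients in $K$, and they are permuted up to sign by the symmetries.

By Lemma 4, every dependency among the linear parts of the equations $L_i=0$ comes from (5.3). By (5.4) and (5.5), the full equations obey the same dependencies. They can therefore be solved, and averaging gives a symmetric solution. We remain free to add any linear functional $\theta$ on $J_n$.

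By (5.6) and its mirror image, $\lambda$ and $\mu$ now define functionals on $J_{n-1}$. We need $\theta(Aw)=-\lambda(w)$ and $\theta(wA)=-\mu(w)$. Such a $\theta$ exists provided that
$$\mu(e)=\lambda(e')\quad\text{whenever}\quad eA=Ae'\text{ in }J_n.$$
This equality holds in three situations:

- for $(e,e')=(Aw,wA)$, by (5.7);
- for $e,e'$ odd in $B$, because both sides vanish;
- for $e=e'$ invariant under reversal, because reversal exchanges $\lambda$ and $\mu$.

Since $J$ is a domain, $e$ determines $e'$. By (H), these situations therefore span all the pairs.

Add $\theta$ and average again. At $s=0$ the new values differ from the physical ones by a symmetric solution of the homogeneous system, which we subtract. This completes the induction.

*Verification of (H) in case 1.* Put $C=BA-qAB$ and $\bar C=BA-q^{-1}AB$. The relations give
$$CA=q^{-1}AC,\qquad BC=q^{-1}CB,\qquad \bar CA=qA\bar C.$$
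The monomials $A^iC^jB^k$ span $J$, and by the Hilbert series they form a basis. Modulo $AJ$,
$$C^jA\equiv0,\qquad C^jB^kA\equiv\frac{q^k-q^{-k}}{q-q^{-1}}\,C^{j+1}B^{k-1}\quad(k\ge1).$$
Thus the classes in (H) are spanned by the $C^{2m}$. The element $\Omega=C\bar C$ commutes with $A$, is invariant under reversal, and satisfies $\Omega^m\equiv C^{2m}$.

*Verification of (H) in case 2.* The section $A$ has two zeros on $\mathcal E$. They are exchanged by $(u,v)\mapsto(-u,-v)$, which commutes with $\sigma$. If $\sigma^k$ took a zero to a zero, with $k\geq1$, then $\sigma^{2k}$ would have a fixed point. This is impossible for a translation of infinite order.

Let $eA=Ae'$ with $\deg e=k\ge1$. Modulo $\Theta$, the section $e$ must then vanish at both zeros of $A$. Hence $e=Ae_1+\Theta e_2$, and $\Theta e_2A\in AJ$. Since $J$ and $J/\Theta J$ are domains, this implies $e_2A\in AJ$. By induction,
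$$eA\in AJ\quad\Longrightarrow\quad e\in K[\Theta]+AJ.\tag{5.8}$$

Now substitute the relations
$$\beta BAB=-\alpha A^3-\gamma(AB^2+B^2A),\qquad \gamma BA^2B=\alpha(A^4-B^4)+\gamma AB^2A$$
into
$$0=BAf_B-f_BAB=\alpha[BAB,B^2]+\beta[BA^2B,A]+\gamma[BAB,A^2].$$
The result is $[A,\Omega]=0$, where
$$\Omega=\alpha(\beta^2-\gamma^2)B^4+\gamma(\gamma^2-\alpha^2)(A^2B^2+B^2A^2)+\gamma(2\gamma^2-\alpha^2-\beta^2)AB^2A.$$

The relations of degree four which are even in $B$ span three dimensions, and they eliminate $ABAB$, $BABA$ and $BA^2B$. The remaining five even words are therefore independent, so $\Omega\notin KA^4$. If $\Omega$ lay in $AJ$, cancelling $A$ and using (5.8) in degrees three, two and one would give $\Omega\in KA^4$.

Hence $\Omega$ is congruent to a nonzero multiple of $\Theta$ modulo $AJ$. Its powers are reversal-invariant and commute with $A$, so (5.8) gives (H). ∎

## 6 A solvable model that never closes

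Take $q$ as the formal parameter, and consider the potential of [10, 11],
$$V=\frac{1-q^2}{2}(A^2+B^2)+\frac{q^2}{1-q^2}A^2B^2-\frac{q(1+q^2)}{2(1-q^2)}ABAB.\tag{6.1}$$
Write $z=u+u^{-1}$ with $u\sim1/z$, and let $E_2=1-24\sum_{l\ge1}lq^l/(1-q^l)$. The planar resolvent of $A$ is the semicircular one, $W=u$ [10, 11]. The proof below recovers this fact.

**Theorem 5.** *The loop equations for the resolvent of $A$ in the solvable model (6.1) close at no level. The genus-one resolvent is*
$$\omega_1\Big(\frac1{z-A}\Big)=\frac{u}{48(1-u^2)}\sum_{k=2,4,6,\dots}\frac{k\,(k^2-3-E_2)}{1-q^k}\,u^k.\tag{6.2}$$
*It satisfies no nontrivial polynomial differential equation in $z$ over $K(z)$.*

*Proof.* After rescaling the matrices, (6.1) is case 1 of Theorem 3(b). This proves the first claim.

Let $H_k$ be the polynomial with $H_k(v+v^{-1})=v^k+v^{-k}$. Put $x=v+v^{-1}$ and $y=w+w^{-1}$. In the eigenbasis of $A$, the quadratic form in $B$ has a kernel proportional to
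$$(1-q^2)^2-q(1+q^2)xy+q^2(x^2+y^2)=\prod_{\pm,\pm}(1-qv^{\pm1}w^{\pm1}).$$
Its logarithm is $-\sum_kq^kH_k(x)H_k(y)/k$. Integrating out $B$ therefore gives $A$ the weight
$$\exp\Big(-\frac N2\operatorname{Tr}A^2+\sum_{k\ge1}\frac{q^k}{2k}\,\xi_k^2\Big),\qquad \xi_k=\operatorname{Tr}H_k(A)+N\delta_{k,2}.\tag{6.3}$$

In this basis the standard Gaussian correlators [3, 16] are
$$\begin{gathered}\langle\xi_k\rangle=\frac{k(k^2-4)}{48N}\,1_{k\text{ even}}+O(N^{-3}),\qquad \langle\xi_k\xi_l\rangle_c=k\delta_{kl}+O(N^{-2}),\\ \langle\xi_k\xi_l\xi_m\rangle_c=\frac{klm}{N}\,1_{k+l+m\text{ even}}+O(N^{-3}).\end{gathered}$$
Higher cumulants are $O(N^{-2})$.

Expand the mean of $\xi_k$ under (6.3) in connected graphs. The vertices are Gaussian cumulants, and an edge of label $l$ has weight $q^l/l$. There is one external leg, so some vertex has odd valence. The mean is thus $O(N^{-1})$, which gives $W=u$.

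At order $N^{-1}$ there is exactly one vertex of valence one or three, and all others have valence two. The chain from the external leg to that vertex sums to $(1-q^k)^{-1}$. A loop at a trivalent vertex sums to $q^l/(2l(1-q^l))$. The coefficient of $N^{-1}$ vanishes for odd $k$, and for even $k$ it is
$$\frac1{1-q^k}\Big[\frac{k(k^2-4)}{48}+\frac k2\sum_{l\ge1}\frac{lq^l}{1-q^l}\Big]=\frac{k(k^2-3-E_2)}{48(1-q^k)}.$$
Equation (6.2) follows from
$$\frac1{z-x}=\frac u{1-u^2}\Big(1+\sum_{k\ge1}H_k(x)u^k\Big).$$

Let $F(u)$ be the sum in (6.2). Then $F(u)-F(qu)$ is rational, with poles exactly at $u=\pm1$. So it has exactly one pole in $q^{\mathbb Z}$. If $F$ were rational, it would have poles $q^i$ and $q^j$ of least and greatest exponent. The difference would then have poles at both $q^{i-1}$ and $q^j$. Hence $F$ is not rational.

We now use a theorem of Adamczewski, Dreyfus and Hardouin [17]. If $q\in\mathbb C^*$ is not a root of unity, a Laurent series satisfying a linear $q$-difference equation over $\mathbb C(u)$ is either rational or satisfies no algebraic differential equation over $\mathbb C(u)$. Our inhomogeneous equation implies a homogeneous one of order two, and $K$ is isomorphic to $\mathbb C$ as a field. So the theorem applies to $F$. Its conclusion is unaffected by the rational prefactor and by the algebraic change from $u$ to $z$. ∎

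## 7 Models that agree below a given genus

Theorem 1 expresses higher-genus amplitudes through planar functions, with coefficients involving higher-genus correlators. The next construction shows that the lower-genus resolvent correlators cannot determine the outcome. It uses the fact that a matrix algebra weights a surface by its Euler characteristic [18].

**Theorem 6.** *For every $h\ge1$ there are two quartic models of finite type, convex for $g>0$ and with equal numbers of matrices, each with a linear boundary operator $X$, having the following property. With $R_j=(z_j-X)^{-1}$, the correlators $\omega_{h'}(R_1,\dots,R_n)$ of the two models agree for all $n$ and all $h'<h$, while $\omega_h(R_1)$ differs.*

*Proof.* A *block of size $k$* is a Hermitian $kN\times kN$ matrix $M$ with weight
$$\exp\big[-kN\operatorname{Tr}(M^2/2+gM^4/4)\big].$$
Writing $M=(M_{ij})$ in $N\times N$ blocks makes this a model of $k^2$ Hermitian matrices. Take $n_k$ independent blocks of each size $k\le h+1$, and let $X$ be the sum of $k\sum_iM_{ii}$ over all the blocks.

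*Finite type.* Products of letters from different blocks are reducible by observation (ii) of Section 4. Within a block, let $\rho_{ij}$ refer to the letter $M_{ij}$. The identity $[M,M+gM^3]=0$ gives, up to lower degree,
$$\sum_l\big(\rho_{jl}(M_{mi}M_{il},M_{rs})-\rho_{li}(M_{mi},M_{lj}M_{rs})\big)=M_{mj}M_{rs}-\delta_{jr}M_{mi}M_{is}.$$
Modulo $I$, every word of length three is therefore a multiple of an entry of some $M^3$. These entries are reducible by (i).

*Diagram weights.* Expand a correlator of traces of $X$ in the diagrams of the quartic one-matrix model. Delete the boundary vertices, leaving univalent ends. Each remaining connected piece belongs to a single block.

Suppose a piece has $v$ quartic vertices, $t$ ends, $e$ edges and $f$ faces. Relative to the one-matrix model it acquires the factor $k^{v+t-e+f}=k^{2-2\eta}$, where $\eta$ is its genus. Summing over blocks gives
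$$s_\eta=\sum_kn_k\,k^{2-2\eta}.$$
Each piece embeds in the surface of the whole diagram. So the correlators of genus $h'$ depend only on $s_0,\dots,s_{h'}$.

*The two models.* The Vandermonde matrix $(k^{2-2\eta})$, with $0\le\eta\le h$ and $1\le k\le h+1$, is invertible over $\mathbb Q$. Hence there are integers $d_k$ such that $\sum_kd_kk^{2-2\eta}$ vanishes for $\eta<h$ and is positive for $\eta=h$. Take $n_k=\max(d_k,0)$ for the first model and $n_k=\max(-d_k,0)$ for the second. Both have $s_0$ matrices, and their correlators agree below genus $h$.

At each order in $g$, all diagrams for $\omega_h(X^2)$ have the same sign. Their absolute weights are at least as large in the first model, and strictly larger if some piece has genus $h$. Such a diagram exists: add a planar tadpole to a quartic map of genus $h$, and insert the boundary vertex in its loop. Thus $\omega_h(X^2)$, and with it the genus-$h$ resolvent, differs between the models. ∎

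## 8 Discussion

The eliminations of [1] reflect a property of the bulk potential: its loop equations shorten every sufficiently long word. This gives algebraicity in all genera and for all polynomial boundaries. In the quartic family, [1] had already found every ray with this property apart from $(g,0,0)$ and $(0,g,0)$. Those two become rays of [1] after a change of basis.

The examples limit what a general procedure can achieve. By Theorem 5, raising the level of the loop equations will not detect every solvable model, even with two matrices and a quartic potential. By Theorem 6, no recursion valid for all models of finite type can start only from the spectral curve, the cylinder amplitude and finitely many further genera. This does not exclude a topological recursion for a particular model.

Some cases remain open. Theorem 3(a) is a complete classification, but Theorem 3(b) does not decide closure at the remaining nondegenerate couplings, where $\mathcal E$ is not a smooth elliptic curve or $\sigma$ has finite order. Failure of closure does not by itself make the planar resolvent transcendental, as (6.1) shows. We also do not know whether closure for a single resolvent, without finite type, forces algebraicity in higher genus.

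## Appendix A: Identities for the loop operations

Write $D_i$ for $D_iV$. Expanding the left side of (5.1) gives
$$\begin{aligned}&aD_iwD_jb-aD_i\,\Gamma_j(w,b)-\Gamma_i(a,w)\,D_jb-\sum_{\partial_iD_j}p(wD_j')\,aD_j''b\\&\qquad+\Gamma_i(a,\Gamma_j(w,b))-\sum_{\partial_ib}p(wD_jb')\,ab''.\end{aligned}$$
The first line also occurs on the right side. For its last term this is because $\partial_jD_i$ is obtained from $\partial_iD_j$ by exchanging the two factors. It remains to prove
$$\Gamma_i(a,\Gamma_j(w,b))+\sum_{\partial_ja}p(a''D_iw)\,a'b=\Gamma_j(\Gamma_i(a,w),b)+\sum_{\partial_ib}p(wD_jb')\,ab''.\tag{A.1}$$

Write $a\bullet_iw\bullet_jb$ on a line. Join $\bullet_i$ to a letter $X_i$ and $\bullet_j$ to a different occurrence of a letter $X_j$, by noncrossing arcs above the line. Delete the endpoints, apply $p$ to the word in each enclosed region, and keep the outer word. Sum over all such pictures.

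If the arc from $\bullet_j$ ends in $w$ or $b$, the pictures give the first term on the left of (A.1). If it ends in $a$, it encloses $\bullet_i$. Summing over the inner arc by the planar correlator equation then gives the second term. Sorting instead by the arc from $\bullet_i$ gives the right side. This proves (5.1).

For (5.2), the potential terms cancel because $\sum_i[X_i,D_i]=0$. With $n$ matrices, cyclicity of $p$ gives
$$\sum_i\Gamma_i(aX_i,b)=n\,ab+\sum_{\substack{b=b_1b_2\\ b_2\ne1}}p(b_1)\,ab_2+\sum_{\substack{a=a_1a_2\\ a_2\ne1}}p(a_2)\,a_1b.$$
The sum $\sum_i\Gamma_i(a,X_ib)$ is the same expression with the restrictions $b_1\ne1$ and $a_1\ne1$ instead. The first sum minus the second is $p(a)b-p(b)a$, which proves (5.2).
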